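\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{exam}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\K}{\mathcal K}
\newcommand{\E}{\mathcal E}
\newcommand{\V}{\mathcal V}
\newcommand{\T}{\mathcal T}
\newcommand{\PP}{\mathscr P_{PESS}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bm}[1]{\begin{bmatrix}#1\end{bmatrix}}

\title{The exact spectral region and convergence range of the PESS preconditioner for three-by-three block saddle point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
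\maketitle

\begin{abstract}
Ahmad and Khatun introduced the parameterized enhanced shift-splitting (\textit{PESS}) iteration and preconditioner for three-by-three block saddle point problems with a symmetric positive definite leading block and full row rank constraint blocks. This paper replaces their eigenvalue bounds by an exact description. For every value $s>0$ of the parameter, we determine all eigenvalues of the preconditioned matrix that occur when the three scaled blocks obey prescribed lower and upper spectral bounds. Each of them occurs for a real problem of order $12$. We also prove that the iteration converges on this whole class if and only if either $s\ge1/2$, or one linear and three cubic inequalities hold. For convergent $s\le 1/2$, the worst-case convergence factor is attained by one explicit problem of order $15$. For each $s>1/2$, there are bounds for which that problem is not the worst.
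\end{abstract}

\section{Introduction}

Quadratic programs, constrained least squares problems and discretized Maxwell equations lead to three-by-three block saddle point problems (\textit{SPPs}) of the form \cite{HM}
\begin{equation}\label{spp}
\A\mathbf u=\mathbf d,\qquad \A=\bm{A&B^T&0\\-B&0&-C^T\\0&C&0}.
\end{equation}
Throughout, $A\in\R^{n\times n}$ is symmetric positive definite (\textit{SPD}), and $B\in\R^{m\times n}$ and $C\in\R^{p\times m}$ have full row rank.

Shift-splitting (\textit{SS}) originates with Bai, Yin and Su \cite{BYS}. Cao \cite{Cao} applied it to \eqref{spp}, and the variants \textit{GSS} \cite{WZ} and \textit{EGSS} \cite{YHT} followed. Ahmad and Khatun \cite{AK} unified these methods in the preconditioner
\begin{equation}\label{pess}
\PP=\Sigma+s\A,\qquad \Sigma=\diag(\Lambda_1,\Lambda_2,\Lambda_3),
\end{equation}
where $s>0$ and the $\Lambda_i$ are \textit{SPD}. The three earlier methods have $s=1/2$. By \cite[Theorem 3.1]{AK}, the associated iteration converges if and only if
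\begin{equation}\label{akcrit}
(2s-1)|\mu|^2+2\Re(\mu)>0\quad\text{for all }\mu\in\sigma(\Sigma^{-1}\A).
\end{equation}
Theorems 4.2 and 4.3 of \cite{AK} bound the real and the non-real eigenvalues in terms of five extreme eigenvalues of the scaled blocks.

These results leave two questions open. First, \eqref{akcrit} involves the whole spectrum of a nonsymmetric matrix, and the sufficient conditions drawn from it cover no $s<1/2$. Indeed, $\A+\A^T$ is singular, so the condition of \cite[Corollary 3.2]{AK} reduces to $s>1/2$. Second, the eigenvalue bounds do not say which values really occur, and the lower bound for real eigenvalues is zero.

Related enclosures are known for nonsymmetric two-by-two block matrices \cite{BS} and their \textit{SS} preconditioners \cite{SSY}, and for shift-splitting of another double saddle point structure \cite{AK2}. For the symmetric form of \eqref{spp} and for block diagonal or triangular preconditioners, eigenvalues have been bounded by zeros of low-degree polynomials \cite{BG,BMPP,BBMH}. To our knowledge, neither question has been answered for \eqref{pess}.

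We fix lower and upper spectral bounds for the three scaled blocks and call a problem \emph{admissible} if it obeys them. The contributions are as follows.
\begin{itemize}
\item For every $s>0$, we find the exact set of eigenvalues of $\PP^{-1}\A$ over all admissible problems (Theorem \ref{exact}). No enclosure based on the same data can be smaller. We also find the exact non-real region for the five quantities used in \cite{AK} (Corollary \ref{five}).
\item We prove that a disc in the right half-plane, centered on the real axis, contains the spectra of all admissible $\Sigma^{-1}\A$ as soon as it contains the zeros of six explicit polynomials of degree at most three (Theorem \ref{vertex}).
\item We give the exact range of $s$ for which the iteration converges on all admissible problems (Theorem \ref{range}). It always extends below $1/2$.
\item For convergent $s\le1/2$, we give a finite formula for the worst-case convergence factor (Theorem \ref{rate}). It determines the worst-case optimal scaling of the shift for \textit{SS}, \textit{GSS} and \textit{EGSS}.
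\end{itemize}
Theorem \ref{vertex} is in the spirit of Kharitonov's theorem on interval polynomials \cite{Kh}, but it concerns blocks of any size that need not be simultaneously diagonalizable.

Section \ref{s2} fixes the setting. Section \ref{s3} treats convergence, and Section \ref{s4} the spectrum. Section \ref{s5} concerns parameter selection, Section \ref{s6} gives examples, and Section \ref{s7} concludes.

\medskip
\noindent\textbf{Notation.} We write $\sigma(X)$, $\vartheta(X)$ and $X^*$ for the spectrum, spectral radius and conjugate transpose of $X$. Norms are Euclidean, and $x_+=\max\{x,0\}$. For Hermitian matrices, $X\le Y$ means that $Y-X$ is positive semidefinite.

\section{The \textit{PESS} iterative process and the admissible problems}\label{s2}

The \textit{PESS} iterative process is
\[
\mathbf u_{k+1}=\T\mathbf u_k+\PP^{-1}\mathbf d,\qquad \T=I-\PP^{-1}\A .
\]
It converges for every initial guess if and only if $\vartheta(\T)<1$. Put $\K=\Sigma^{-1/2}\A\Sigma^{-1/2}$. The eigenvalues of $\PP^{-1}\A$ and of $\T$ are, respectively,
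\begin{equation}\label{maps}
\lambda(\mu)=\frac{\mu}{1+s\mu},\qquad \theta(\mu)=\frac{1-(1-s)\mu}{1+s\mu},\qquad \mu\in\sigma(\K).
\end{equation}

\begin{definition}
Fix $0<a_0\le a_1$, $0<b_0\le b_1$ and $0<c_0\le c_1$. A problem $(\A,\Sigma)$, of any size $n\ge m\ge p\ge1$, is \emph{admissible} if
\[
\sigma(\Lambda_1^{-1}A)\subset[a_0,a_1],\quad
\sigma(\Lambda_2^{-1}B\Lambda_1^{-1}B^T)\subset[b_0,b_1],\quad
\sigma(\Lambda_3^{-1}C\Lambda_2^{-1}C^T)\subset[c_0,c_1].
\]
We denote by $\E$ the union of the sets $\sigma(\K)$ over all admissible problems.
\end{definition}

The numbers $a_0,a_1,b_0,b_1,c_1$ correspond to $\xi_{\min},\xi_{\max},\eta_{\min},\eta_{\max},\theta_{\max}$ in \cite{AK}. The matrix $\K$ has the form \eqref{spp}, with blocks $\Lambda_1^{-1/2}A\Lambda_1^{-1/2}$, $\Lambda_2^{-1/2}B\Lambda_1^{-1/2}$ and $\Lambda_3^{-1/2}C\Lambda_2^{-1/2}$. In the proofs we therefore take $\Sigma=I$, so that
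\[
a_0I\le A\le a_1I,\qquad b_0I\le BB^T\le b_1I,\qquad c_0I\le CC^T\le c_1I .
\]
In particular, $\sigma(C^TC)\subset\{0\}\cup[c_0,c_1]$.

For $a\in[a_0,a_1]$, $b\in[b_0,b_1]$ and $c\in[c_0,c_1]$, consider the \emph{elementary matrices}
\[
\bm{a},\qquad \bm{a&\sqrt b\\-\sqrt b&0},\qquad \bm{a&\sqrt b&0\\-\sqrt b&0&-\sqrt c\\0&\sqrt c&0}.
\]
Their characteristic polynomials are $z-a$, $z^2-az+b$ and
\[
P_{a,b,c}(z)=(z-a)(z^2+c)+bz .
\]
A direct sum of elementary matrices, at least one of them of order three, is admissible after a permutation. For $a,b,c>0$, the polynomial $P_{a,b,c}$ is negative for $z\le0$ and positive for $z\ge a$, so its real zeros lie in $(0,a)$. Expansion shows that
\begin{equation}\label{factor}
P_{a,b,c}(z)=(z^2-hz+r)(z-a+h)\quad\text{if}\quad b=\frac{rh}{a}+h(a-h),\quad c=r\Big(1-\frac ha\Big).
\end{equation}

\begin{definition}
The \emph{test set} $\V$ consists of the zeros of
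\begin{equation}\label{six}
z-a_1,\quad z^2-a_1z+b_0,\quad P_{a_0,b_1,c_0},\quad P_{a_0,b_1,c_1},\quad P_{a_0,b_0,c_1},\quad P_{a_1,b_0,c_1}.
\end{equation}
The \emph{test problem} is the direct sum of the six corresponding elementary matrices, with $\Sigma=I$.
\end{definition}

The test problem is admissible, has order $15$ and has spectrum $\V$. Hence $\V\subset\E$. It attains all six bounds and can be appended to any admissible problem. So $\E$ does not change if the six bounds are required to be the exact extreme eigenvalues.

\section{Convergence analysis of the \textit{PESS} iterative process}\label{s3}

An eigenpair $(\mu,[u^T,v^T,w^T]^T)$ of $\K$ satisfies
\begin{equation}\label{eig}
B^Tv=(\mu I-A)u,\qquad Bu=-\mu v-C^Tw,\qquad Cv=\mu w .
\end{equation}
Here $u\ne0$, since otherwise the rank assumptions give $v=0$ and $w=0$. From $\Re(\mu)(\|u\|^2+\|v\|^2+\|w\|^2)=u^*Au$ we get $0<\Re(\mu)\le a_1$. Eliminating $w$ yields
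\begin{equation}\label{Bu}
Bu=-(\mu I+\mu^{-1}C^TC)v .
\end{equation}
If $\mu\notin[a_0,a_1]$, then $v\ne0$ by the first equation of \eqref{eig}. We need three lemmas.

\begin{lemma}\label{real}
The real points of $\E$ are the points of $[a_0,a_1]$, together with those $\mu\in(0,a_0)$ for which
\begin{equation}\label{realcond}
\frac{b_0}{a_1-\mu}\le\mu+\frac c\mu\le\frac{b_1}{a_0-\mu}\quad\text{for some }c\in\{0\}\cup[c_0,c_1].
\end{equation}
Each is an eigenvalue of an elementary matrix. The least of them, $\mu_{\min}$, is the least real zero of $(z^2-a_1z+b_0)P_{a_0,b_1,c_0}(z)$.
\end{lemma}

\begin{proof}
Every $a\in[a_0,a_1]$ is the eigenvalue of an elementary matrix. Let $\mu\in(0,a_0)$ be an eigenvalue of $\K$. By \eqref{eig} and \eqref{Bu}, $Gv=Fv$ with $v\neq 0$, where
\[
G=B(A-\mu I)^{-1}B^T,\qquad F=\mu I+\mu^{-1}C^TC .
\]
The spectrum of $G$ lies in $[b_0/(a_1-\mu),\,b_1/(a_0-\mu)]$. Let $\kappa$ and $R$ be the midpoint and half-length of this interval. Then $\|(F-\kappa I)v\|=\|(G-\kappa I)v\|\le R\|v\|$. Hence the symmetric matrix $F$ has an eigenvalue in the interval, which is \eqref{realcond}.

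Conversely, \eqref{realcond} provides $a\in[a_0,a_1]$ with $b:=(a-\mu)(\mu+c/\mu)\in[b_0,b_1]$. Then $\mu$ is a zero of $P_{a,b,c}$ if $c>0$, and of $z^2-az+b$ if $c=0$.

Finally, \eqref{realcond} with $c=0$ gives $\mu^2-a_1\mu+b_0\le0$. With $c\ge c_0$ it gives $P_{a_0,b_1,c_0}(\mu)\ge0$. In either case the stated product has a zero in $(0,\mu]$. It also has a zero below $a_0$, and all its zeros belong to $\E$.
\end{proof}

For non-real $\mu$, put $h=2\Re(\mu)$ and $r=|\mu|^2$, and define
\begin{align}
J(\mu)&=\{t\in(0,1]:\ a_0t\le h\le a_1t,\ \ r(1-t)\le c_1\},\label{J}\\
L&=rt+h^2\Big(\frac1t-1\Big),\qquad U=rt-h^2+(a_0+a_1)h-a_0a_1t .\label{LU}
\end{align}
If $a_0t\le h\le a_1t$, there are $\omega_0,\omega_1\ge0$ with $\omega_0+\omega_1=t$ and $\omega_0a_0+\omega_1a_1=h$, and then
\begin{equation}\label{omega}
U=\omega_0|\mu-a_0|^2+\omega_1|\mu-a_1|^2,\qquad U-L=\frac{(h-a_0t)(a_1t-h)}{t}\ge0 .
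\end{equation}
The next lemma uses the separation of real and imaginary parts found in \cite{BS} and in the proof of \cite[Theorem 4.3]{AK}.

\begin{lemma}\label{moments}
Let $\mu$ be a non-real eigenvalue of an admissible $\K$, with eigenvector scaled so that $\|v\|=1$. Put $t=\|u\|^2$, $b=\|B^Tv\|^2$ and $c=\|Cv\|^2$. Then
\[
c=r(1-t),\qquad v^*Bu=t\bar\mu-h,\qquad t\in J(\mu),\qquad L\le b\le U .
\]
In particular, $L\le b_1$ and $U\ge b_0$.
\end{lemma}

\begin{proof}
Computing $v^*Bu$ from \eqref{eig} and from \eqref{Bu} gives $t\bar\mu-u^*Au=-\mu-c\bar\mu/r$. The imaginary parts give $t=1-c/r$, and then the real parts give $u^*Au=h$. Hence $t\in J(\mu)$. Moreover,
\[
b=\|(\mu I-A)u\|^2=rt-h^2+\|Au\|^2 .
\]
The Cauchy--Schwarz inequality and $(A-a_0I)(a_1I-A)\ge0$ give
\[
h^2/t\le\|Au\|^2\le(a_0+a_1)h-a_0a_1t .\qedhere
\]
\end{proof}

The third lemma is an instance of the phase growth argument for convex directions; see Rantzer \cite{Ra}. We include its proof.

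\begin{lemma}\label{segment}
Let $D$ be an open disc whose closure does not contain $0$. Let $p_0,p_1$ be monic polynomials of the same degree, at least two, with all zeros in $D$. If $p_1(z)-p_0(z)=kz$ with $k\in\R$, then every convex combination of $p_0$ and $p_1$ has all its zeros in $D$.
\end{lemma}

\begin{proof}
We may assume $k\neq0$. By continuity of the zeros, it suffices to exclude zeros on the boundary $z=\kappa+Re^{i\phi}$ of $D$. Put $F_j(\phi)=p_j(z)/z$. The number $\Re\frac{z-\kappa}{z-\zeta}$ exceeds $1/2$ for $\zeta\in D$ and is less than $1/2$ for $\zeta=0$. Summing over the zeros $\zeta$ of $p_j$, we obtain
\[
\Im\frac{F_j'}{F_j}=\sum_{\zeta}\Re\frac{z-\kappa}{z-\zeta}-\Re\frac{z-\kappa}{z}>0,\qquad j=0,1 .
\]
Suppose that $(1-\nu)F_0+\nu F_1=0$ at some $\phi$, with $0<\nu<1$. Since $F_1=F_0+k$, the values $F_0=-\nu k$ and $F_1=(1-\nu)k$ are real and of opposite signs, while $F_0'=F_1'$. This contradicts the inequality above.
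\end{proof}

For $0\le\ell_0<\ell_1<\infty$, let $D(\ell_0,\ell_1)$ be the open disc with real diameter $(\ell_0,\ell_1)$.

\begin{proposition}\label{nonreal}
If $D=D(\ell_0,\ell_1)$ contains $a_1$ and the zeros of $P_{a_0,b_1,c_1}$, $P_{a_0,b_0,c_1}$ and $P_{a_1,b_0,c_1}$, then it contains every non-real point of $\E$.
\end{proposition}

\begin{proof}
After shrinking $D$ slightly, we may assume $\ell_0>0$. Also $a_0\in D$, because $a_0$ lies between $a_1$ and a real zero of $P_{a_0,b_0,c_1}$. Let $\kappa$ and $R$ be the center and radius of $D$, and put
\[
q(h,r)=r-\kappa h+\ell_0\ell_1 .
\]
If $z_1,z_2$ are the zeros of $z^2-hz+r$, then $q(h,r)=(z_1-\kappa)(z_2-\kappa)-R^2$. Thus $q<0$ when both zeros lie in $D$. For non-real zeros the converse also holds.

Suppose that a non-real $\mu\in\E$ lies outside $D$, and fix the number $t$ of Lemma \ref{moments}. Consider the pairs $(h',r')$ with
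\[
a_0t\le h'\le h,\qquad r'\ge r,\qquad r'(1-t)\le c_1,\qquad L\le b_1,\qquad U\ge b_0,
\]
where $L$ and $U$ are evaluated at $(h',r',t)$. This set contains $(h,r)$, and it is compact because $r't\le L$. Replace $(h,r)$ by a maximizer of $q$ on it, and replace $\mu$ by a zero of the new polynomial $z^2-hz+r$. We still have $h^2<4r$ and $q(h,r)\ge0$, so $\mu$ is still non-real and outside $D$.

If $r(1-t)<c_1$, then $L=b_1$, since otherwise $r$ could be increased. In that case also $h=a_0t$. For otherwise we could decrease $h$ and keep $L=b_1$ without decreasing $r$, and $U\ge L\ge b_0$ would persist. If $r(1-t)=c_1$, then $h=a_0t$ or $U=b_0$, since otherwise $h$ could be decreased. Three cases remain.

\smallskip
\emph{Case 1: $r(1-t)<c_1$, $L=b_1$ and $h=a_0t$.} For $0<y\le h\le a_0$, define
\[
r(y)=a_0\Big(\frac{b_1}{y}+y-a_0\Big),\qquad c(y)=r(y)\Big(1-\frac y{a_0}\Big),\qquad \psi(y)=q(y,r(y)).
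\]
Then $r(h)=r$ and $c(h)<c_1$, while $c(y)\to\infty$ as $y\to0$. So $c(y_1)=c_1$ for some $y_1<h$. By \eqref{factor}, $z^2-y_1z+r(y_1)$ divides $P_{a_0,b_1,c_1}$. Therefore $\psi(y_1)<0\le\psi(h)$. On the other hand,
\[
\psi(y)=\frac{a_0b_1}{y}+(a_0-\kappa)y+\ell_0\ell_1-a_0^2 .
\]
If $\kappa\ge a_0$, then $\psi$ is decreasing. If $\kappa<a_0$, then $y\psi(y)$ is decreasing, because
\[
(y\psi(y))'\le 2(a_0-\kappa)a_0+\ell_0\ell_1-a_0^2=(a_0-\ell_0)(a_0-\ell_1)<0 .
\]
Both alternatives contradict $\psi(y_1)<0\le\psi(h)$.

\smallskip
\emph{Case 2: $r(1-t)=c_1$ and $h=a_0t$.} Here $b:=L=U$ lies in $[b_0,b_1]$, and $P_{a_0,b,c_1}(\mu)=0$ by \eqref{factor}. This polynomial is a convex combination of $P_{a_0,b_0,c_1}$ and $P_{a_0,b_1,c_1}$, which differ by $(b_1-b_0)z$. Lemma \ref{segment} gives $\mu\in D$, a contradiction.

\smallskip
\emph{Case 3: $r(1-t)=c_1$ and $U=b_0$.} By \eqref{omega}, the weights $\nu_j=\omega_j|\mu-a_j|^2/b_0$ sum to one, and
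\[
\sum_{j=0}^1\frac{\nu_jb_0}{\mu-a_j}=\sum_{j=0}^1\omega_j(\bar\mu-a_j)=t\bar\mu-h=-\mu-\frac{c_1}{\mu}.
\]
Multiplying by $\mu(\mu-a_0)(\mu-a_1)$ shows that $\mu$ is a zero of $\nu_0p_0+\nu_1p_1$, where
\[
p_0=(z-a_1)P_{a_0,b_0,c_1},\qquad p_1=(z-a_0)P_{a_1,b_0,c_1}.
\]
Both polynomials have all their zeros in $D$, and $p_1-p_0=b_0(a_1-a_0)z$. Again Lemma \ref{segment} gives $\mu\in D$, a contradiction.
\end{proof}

\begin{theorem}\label{vertex}
Let $0\le\ell_0<\ell_1<\infty$. Then $\E\subset D(\ell_0,\ell_1)$ if and only if $\V\subset D(\ell_0,\ell_1)$.
\end{theorem}

\begin{proof}
Necessity follows from $\V\subset\E$. For sufficiency, Proposition \ref{nonreal} covers the non-real points. By Lemma \ref{real}, the real points lie between $\mu_{\min}\in\V$ and $a_1\in\V$.
\end{proof}

We can now turn \eqref{akcrit} into a criterion on the blocks. Put
\[
H_{a,b}(\tau)=a(b-\tau ac_1)-\tau(b+c_1-\tau ac_1)^2 .
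\]
This cubic is positive at $0$ and tends to $-\infty$ as $\tau\to\infty$. Let $\tau_{a,b}$ be its least positive zero.

\begin{theorem}\label{range}
Let $s>0$. The following statements are equivalent.
\begin{enumerate}
\item[(1)] The \textit{PESS} iterative process converges for every admissible problem and every initial guess.
\item[(2)] Either $s\ge1/2$, or $\tau=1-2s$ satisfies
\begin{equation}\label{crit}
\tau a_1<2,\qquad H_{a_0,b_1}(\tau)>0,\qquad H_{a_0,b_0}(\tau)>0,\qquad H_{a_1,b_0}(\tau)>0 .
\end{equation}
\item[(3)] $s>s_*:=\frac12(1-\tau_*)$, where $\tau_*=\min\{2/a_1,\ \tau_{a_0,b_1},\ \tau_{a_0,b_0},\ \tau_{a_1,b_0}\}>0$.
\end{enumerate}
If they fail, then $\vartheta(\T)\ge1$ for the test problem.
\end{theorem}

\begin{proof}
A direct computation gives, with $h=2\Re(\mu)$ and $r=|\mu|^2$,
\begin{equation}\label{gap}
1-|\theta(\mu)|^2=\frac{h+(2s-1)r}{1+sh+s^2r}.
\end{equation}
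For $s\ge1/2$ all three statements therefore hold; convergence in this case is \cite[Corollary 3.1]{AK}.

Let $\tau=1-2s>0$. By \eqref{gap}, statement (1) means $\E\subset D:=D(0,2/\tau)$. The real points of $\E$ lie in $(0,a_1]$. So, by Proposition \ref{nonreal}, $\E\subset D$ if and only if $\tau a_1<2$ and $D$ contains the zeros of the last three cubics in \eqref{six}. This also proves the final assertion.

Assume $\tau a_1<2$, and let $\mu_1,\mu_2,\mu_3$ be the zeros of one of these cubics $P_{a,b,c_1}$. Their elementary symmetric functions are $e_1=a$, $e_2=b+c_1$ and $e_3=ac_1$. Evaluate
\[
\prod_i(y-\mu_i^{-1})=y^3-(e_2y^2-e_1y+1)/e_3
\]
at $y=e_2/e_3-\tau$ and multiply by $e_3^2$. This gives the following form of Orlando's formula:
\[
\prod_{i<j}(\mu_i+\mu_j-\tau\mu_i\mu_j)=e_1(e_2-\tau e_3)-e_3-\tau(e_2-\tau e_3)^2=H_{a,b}(\tau).
\]
Real zeros lie in $(0,a)\subset D$. If all three zeros are real, every factor is thus positive. If $\mu_2=\bar\mu_1$ is non-real, the product equals
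\[
\big(2\Re(\mu_1)-\tau|\mu_1|^2\big)\,\big|\mu_1(1-\tau\mu_3)+\mu_3\big|^2 .
\]
The last factor is nonzero, since $\mu_1$ is non-real and $\mu_3>0$. In both cases, all zeros lie in $D$ if and only if $H_{a,b}(\tau)>0$. Hence (1) and (2) are equivalent.

Finally, \eqref{crit} holds for $0<\tau<\tau_*$ and fails at $\tau_*$. It is equivalent to $\E\subset D(0,2/\tau)$, and these discs shrink as $\tau$ grows. So it fails for all $\tau\ge\tau_*$, which gives (3).
\end{proof}

For an individual problem, $s>s_*$ is a sufficient condition, and it is the weakest one that depends only on the six bounds. Next, let $\rho(s)$ be the supremum of $\vartheta(\T)$ over all admissible problems.

\begin{theorem}\label{rate}
If $\max\{0,s_*\}<s\le1/2$, then
\begin{equation}\label{rho}
\rho(s)=\max_{\mu\in\V}\left|\frac{1-(1-s)\mu}{1+s\mu}\right|<1 .
\end{equation}
Thus the test problem is a slowest admissible problem for all these $s$ at once.
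\end{theorem}

\begin{proof}
The maximum $\rho_\V$ in \eqref{rho} is $\vartheta(\T)$ for the test problem. Hence $\rho_\V\le\rho(s)$, and $\rho_\V<1$ by Theorem \ref{range}. Let $\rho_\V<\varrho<1$. The inverse of $\theta$ is $\mu=(1-\theta)/(1-s+s\theta)$, and its pole has modulus at least one. Therefore
\[
\{\mu:|\theta(\mu)|<\varrho\}=D\Big(\frac{1-\varrho}{1-s+s\varrho},\ \frac{1+\varrho}{1-s-s\varrho}\Big).
\]
This disc contains $\V$, so it contains $\E$ by Theorem \ref{vertex}. Let $\varrho\downarrow\rho_\V$.
\end{proof}

\section{Spectral distribution of the \textit{PESS} preconditioned matrix}\label{s4}

Lemma \ref{moments} does not use the gap $(0,c_0)$ in the spectrum of $C^TC$. If $\|Cv\|^2$ falls in this gap, then $v$ is not an eigenvector of $C^TC$, and $B$ must compensate for the component of $C^TCv$ orthogonal to $v$. The following function measures the cost. For $L>0$ and $M\ge0$ with $N:=L+M\le b_1$, put
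\begin{equation}\label{Phi}
\Phi(L,M)=\begin{cases}
b_0,& \text{if } L/b_0+M/b_1\le1,\\[1mm]
L,& \text{if } LM\le(L-b_0)(b_1-L),\\[1mm]
b_1-\dfrac{\big(\sqrt{Lb_0(b_1-N)}+\sqrt{Mb_1(N-b_0)}\,\big)^2}{N^2},&\text{otherwise.}
\end{cases}
\end{equation}

\begin{lemma}\label{sdp}
Let $L>0$, $M\ge0$ and $\gamma=[\sqrt L,\sqrt M]^T$. A real symmetric $2\times2$ matrix $Z$ with
\begin{equation}\label{lmi}
b_0I\le Z\le b_1I,\qquad Z\ge\gamma\gamma^T
\end{equation}
exists if and only if $L+M\le b_1$. In that case the least possible value of $Z_{11}$ is $\Phi(L,M)$.
\end{lemma}

\begin{proof}
The first claim is clear. Put $W=b_1I-\gamma\gamma^T$ and $X=b_1I-Z$. Then \eqref{lmi} reads $0\le X\le(b_1-b_0)I$ and $X\le W$. Let $e$ be the first column of $X$ divided by $\sqrt{X_{11}}$, or $e=0$ if $X_{11}=0$. Then $ee^T\le X$, and both matrices have the same $(1,1)$ entry. Hence the least value of $Z_{11}$ is $b_1-\max e_1^2$, where the vector $e=[e_1,e_2]^T$ is subject to
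\[
\|e\|^2\le b_1-b_0,\qquad ee^T\le W .
\]

Let $N<b_1$. We then maximize $e_1$ over the intersection of a disc and the ellipse $e^TW^{-1}e\le1$. The unique maximizer over the disc is $[\sqrt{b_1-b_0},0]^T$. Since $(W^{-1})_{11}=(b_1-M)/(b_1(b_1-N))$, it lies in the ellipse exactly when $L/b_0+M/b_1\le1$. The unique maximizer over the ellipse is $[b_1-L,-\sqrt{LM}]^T/\sqrt{b_1-L}$. It lies in the disc exactly when $LM\le(L-b_0)(b_1-L)$. This gives the first two lines of \eqref{Phi}.

In the remaining case, convexity forces the maximizer to lie on both boundaries. Let $x$ and $y$ be its coordinates along $\gamma$ and orthogonal to $\gamma$. The equations $x^2+y^2=b_1-b_0$ and $x^2/(b_1-N)+y^2/b_1=1$ give
\[
x^2=b_0(b_1-N)/N,\qquad y^2=b_1(N-b_0)/N .
\]
The best choice of signs yields $e_1=|x|\sqrt{L/N}+|y|\sqrt{M/N}$, which is the third line.

If $N=b_1$, then $e\perp\gamma$ and $\max e_1^2=(b_1-b_0)M/b_1$. This agrees with \eqref{Phi}, whose first two lines then apply only for $b_0=b_1$ and for $M=0$, respectively.
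\end{proof}

\begin{theorem}\label{exact}
Let $s>0$. A number $\lambda$ is an eigenvalue of $\PP^{-1}\A$ for some admissible problem if and only if $\lambda=\mu/(1+s\mu)$, where one of the following holds.
\begin{enumerate}
\item[(1)] $\mu\in[a_0,a_1]$, or $\mu\in(0,a_0)$ and \eqref{realcond} holds.
\item[(2)] $\mu$ is non-real, and for some $t\in J(\mu)$,
\begin{equation}\label{main}
L+M\le b_1\quad\text{and}\quad\Phi(L,M)\le U,\qquad\text{where}\quad M=\frac{1-t}{t}\,\big(c_0-r(1-t)\big)_+ .
\end{equation}
Here $J(\mu)$, $L$ and $U$ are given by \eqref{J} and \eqref{LU}.
\end{enumerate}
Every such $\lambda$ occurs for a real admissible problem with $(n,m,p)=(6,4,2)$.
\end{theorem}

\begin{proof}
By \eqref{maps}, we must show that (1) and (2) describe $\E$. The real case is Lemma \ref{real}; a direct sum of two elementary matrices of each order has the stated size. Let $\mu$ be non-real.

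\smallskip
\emph{Necessity.} Use the notation of Lemma \ref{moments}. Write $g=Bu=g_1v+g^\perp$ with $g^\perp\perp v$. Then $|g_1|^2=|t\bar\mu-h|^2=tL>0$. By \eqref{Bu}, $g^\perp=-\mu^{-1}(C^TCv-cv)$. Since $(C^TC)^2\ge c_0C^TC$,
\[
\|g^\perp\|^2=\frac{\|C^TCv\|^2-c^2}{r}\ge\frac{c\,(c_0-c)_+}{r}=tM .
\]
Thus $M':=\|g^\perp\|^2/t\ge M$. Furthermore, $uu^*\le tI$ implies $gg^*\le tBB^T$.

We claim that \eqref{lmi} has a solution with $Z_{11}=b$. If $M'=0$, take $Z=bI$. Otherwise, compress $BB^T$ to the orthonormal pair $g_1v/|g_1|$, $g^\perp/\|g^\perp\|$, and take the entrywise real part. The result $Z_+$ has $(1,1)$ entry $b$ and satisfies \eqref{lmi} with $\gamma_+=[\sqrt L,\sqrt{M'}]^T$ in place of $\gamma$. Changing the sign of its off-diagonal entries gives a solution $Z_-$ for $\gamma_-=[\sqrt L,-\sqrt{M'}]^T$. Choose $\nu\in[0,1]$ with $\gamma=\nu\gamma_++(1-\nu)\gamma_-$. Then
\[
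Z:=\nu Z_++(1-\nu)Z_-\ \ge\ \nu\gamma_+\gamma_+^T+(1-\nu)\gamma_-\gamma_-^T\ \ge\ \gamma\gamma^T,
\]
which proves the claim. Lemma \ref{sdp} now gives $L+M\le b_1$ and $\Phi(L,M)\le b\le U$.

\smallskip
\emph{Sufficiency.} Let $t$ satisfy \eqref{main}, and let $Z$ be a minimizer in Lemma \ref{sdp}. Then $b:=Z_{11}\in[L,U]$. We first construct complex blocks with $(n,m,p)=(3,2,1)$.

Put $c=r(1-t)$ and
\[
C=\bm{\sqrt c&\sqrt{(c_0-c)_+}},\qquad v=\bm{1\\0},\qquad w=\frac{\sqrt c}{\mu},\qquad g=-\mu v-C^Tw .
\]
Then $CC^T=\max\{c,c_0\}\in[c_0,c_1]$ and $Cv=\mu w$. The entries of $g$ satisfy $g_1=t\bar\mu-h$, $|g_1|^2=tL$ and $|g_2|^2=tM$. Hence $g=\sqrt t\,\Omega\gamma$ for a diagonal unitary matrix $\Omega$. The matrix $G=\Omega Z\Omega^*$ satisfies $b_0I\le G\le b_1I$, $G_{11}=b$ and $G\ge gg^*/t$. So there are $x_1,x_2,x_3\in\mathbb C^3$ with Gram matrix
\[
(x_i^*x_j)_{i,j=1}^3=\bm{G&g\\g^*&t}.
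\]

Let $A=\diag(a_0,h/t,a_1)$. Choose $u\in\R^3$ whose squared entries form a convex combination of $(0,t,0)$ and $(\omega_0,0,\omega_1)$. Then $\|u\|^2=t$ and $u^*Au=h$. As the combination varies, $\|(\mu I-A)u\|^2$ runs through $[L,U]$, and we choose it to equal $b$.

The vector $f_1=(\mu I-A)u$ satisfies $\|f_1\|^2=b$ and $f_1^*u=t\bar\mu-h=g_1$. Thus $(f_1,u)$ and $(x_1,x_3)$ have the same Gram matrix, and a unitary matrix $Q$ maps $x_1$ to $f_1$ and $x_3$ to $u$. Define $B$ by $B^*=[\,f_1,\ Qx_2\,]$. Then
\[
BB^*=G,\qquad B^*v=(\mu I-A)u,\qquad Bu=g=-\mu v-C^Tw .
\]
So \eqref{eig} holds with $B^*$ in place of $B^T$.

Finally, replace each block $X$ by $\left[\begin{smallmatrix}\Re X&-\Im X\\ \Im X&\Re X\end{smallmatrix}\right]$. This operation respects products, turns conjugate transposes into transposes, and preserves the spectra of Hermitian matrices. We obtain a real admissible problem of size $(6,4,2)$. Its matrix is similar to the direct sum of the complex matrix and its conjugate, so $\mu$ is an eigenvalue.
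\end{proof}

\begin{remark}\label{alls}
The admissible matrices $\K$ of size $(6,4,2)$ form a compact set, so $\E$ is compact. Hence, for \emph{every} $s>0$, $\rho(s)$ is the maximum of $|\theta(\mu)|$ over the set described in Theorem \ref{exact}, and it is attained at order $12$.
\end{remark}

In two situations the variable $t$ can be eliminated. Note that $J(\mu)$ is a compact interval or empty, $U$ is affine in $t$, and $L$ is convex in $t$ with its minimum at $t=h/\sqrt r$.

\begin{corollary}\label{five}
Let $\mu$ be non-real.
\begin{enumerate}
\item[(1)] Suppose that only $a_0,a_1,b_0,b_1,c_1$ are prescribed, as in \cite{AK}. Then $\mu\in\sigma(\K)$ for some problem if and only if
\[
J(\mu)\ne\emptyset,\qquad \min_{t\in J(\mu)}L\le b_1,\qquad \max_{t\in J(\mu)}U\ge b_0 .
\]
\item[(2)] For admissible problems with square $C$, the same criterion holds with $J(\mu)$ replaced by $\{t\in J(\mu):r(1-t)\ge c_0\}$.
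\end{enumerate}
\end{corollary}

\begin{proof}
By continuity, the union of the intervals $[L,U]$ over $t$ is $[\min L,\max U]$. So the criterion says that $L\le b_1$ and $U\ge b_0$ for one and the same $t$. This is necessary by Lemma \ref{moments}, where $c\ge c_0$ if $C$ is square. Conversely, for such a $t$ we have $\Phi(L,0)=\max\{L,b_0\}\le U$. In (1), choose $c_0\in(0,c_1]$ so that $M=0$, and apply Theorem \ref{exact}. In (2), $M=0$ already, and the construction in that theorem works with $C=\sqrt c\,I_2$ and $w=\sqrt c\,v/\mu$.
\end{proof}

The next corollary collects bounds that are simple to evaluate.

\begin{corollary}\label{bounds}
Let $s>0$, and let $\lambda=\mu/(1+s\mu)$ be an eigenvalue of $\PP^{-1}\A$ for an admissible problem.
\begin{enumerate}
\item[(1)] We have the attained bounds
\[
\Re(\mu)\ge\min_{\zeta\in\V}\Re(\zeta)>0,\qquad
\Big|\lambda-\frac1{2s}\Big|\le\frac1{2s}\max_{\zeta\in\V}\left|\frac{1-s\zeta}{1+s\zeta}\right|<\frac1{2s}.
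\]
\item[(2)] If $\lambda$ is real, then
\[
\frac{\mu_{\min}}{1+s\mu_{\min}}\le\lambda\le\frac{a_1}{1+sa_1},\qquad
\mu_{\min}\ge\min\Big\{\frac{b_0}{a_1},\ \frac{a_0c_0}{b_1+c_0}\Big\}.
\]
Both bounds on $\lambda$ are attained.
\item[(3)] If $\lambda$ is non-real, then
\[
\min_{a\in\{a_0,a_1\}}\frac{ab_0}{2(a^2+b_0+c_1)}\le\Re(\mu)\le\frac{a_1}{2},\qquad |\mu|\le\sqrt{b_1+c_1}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(1) If $0\le\ell_0<\min_\V\Re(\zeta)$, then $\V\subset D(\ell_0,\ell_1)$ for large $\ell_1$. Also $\lambda-\frac1{2s}=\frac1{2s}\frac{s\mu-1}{s\mu+1}$, and for $0<\varrho<1$ the set $|1-s\mu|<\varrho|1+s\mu|$ is a disc $D(\ell_0,\ell_1)$. Apply Theorem \ref{vertex} to these two families of discs.

(2) Use Lemma \ref{real}. A real zero of $z^2-a_1z+b_0$ exceeds $b_0/a_1$. A real zero of $P_{a_0,b_1,c_0}$ satisfies $b_1z\ge(a_0-z)c_0$.

(3) By Lemma \ref{moments}, $h\le a_1$ and $r=rt+c\le b+c_1$. By \eqref{omega},
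\[
b\le U\le\sum_j\omega_j(r+a_j^2)\le h\max_j\frac{a_j^2+b+c_1}{a_j}.
\]
Hence $h\ge\min_j a_jb/(a_j^2+b+c_1)$, and the right side increases with $b\ge b_0$.
\end{proof}

\begin{remark}
For $s\ge1/2$, part (1) sharpens the bound $|\lambda-1|<1$ of \cite[Theorem 4.1]{AK}. Part (2) replaces the lower bound $0$ of \cite[Theorem 4.2]{AK} by the best possible one. For non-real eigenvalues with $Cv\neq0$, \cite[Theorem 4.3]{AK} gives
\[
\frac{a_0b_0}{2(a_1^2+b_1+c_1)}\le\Re(\mu)\le\frac{a_1}2,\qquad|\Im(\mu)|\le\sqrt{b_1+c_1}.
\]
Part (3) implies these bounds and needs no hypothesis on the eigenvector. The ratio of the two lower bounds tends to infinity with $a_1$ and with $b_1$. Setting $s=1/2$ gives the corresponding results for \textit{SS}, \textit{GSS} and \textit{EGSS}.
\end{remark}

\section{The strategy of parameter selection}\label{s5}

Let $s=1/2$ and $\Sigma=\frac\alpha2\Sigma_0$, where $\Sigma_0$ is block diagonal and \textit{SPD}. The choice $\Sigma_0=I$ gives \textit{SS}; other choices give \textit{GSS} and \textit{EGSS}. In this section, admissibility and $\V$ refer to $(\A,\Sigma_0)$.

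\begin{corollary}
For $\alpha>0$, the worst-case convergence factor is $\max_{\mu\in\V}|\alpha-\mu|/|\alpha+\mu|$. It has a unique minimizer $\alpha_*$. Either $\alpha_*=|\mu|$ for some $\mu\in\V$, or
\[
\alpha_*^2=\frac{|\mu|^2\Re(\zeta)-|\zeta|^2\Re(\mu)}{\Re(\mu)-\Re(\zeta)}\quad\text{for some }\mu,\zeta\in\V\text{ with }\Re(\mu)\ne\Re(\zeta).
\]
\end{corollary}

\begin{proof}
Passing from $\Sigma_0$ to $\Sigma$ multiplies $\K$ and $\V$ by $2/\alpha$, so the formula follows from Theorem \ref{rate}. The worst-case factor $\rho$ satisfies
\[
\frac{1+\rho^2}{1-\rho^2}=\max_{\mu\in\V}\frac{\alpha+|\mu|^2/\alpha}{2\Re(\mu)}.
\]
The right side is a maximum of finitely many strictly convex functions, and it tends to infinity at $0$ and at $\infty$. Its unique minimizer either minimizes one of these functions or is a crossing point of two distinct ones.
\end{proof}

\section{Examples}\label{s6}

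\begin{exam}[Convergence below $s=1/2$]
Let $a_0=b_0=c_1=1$ and $a_1=b_1=2$. Then $\tau_{1,2}\approx0.231$, $\tau_{1,1}\approx0.245$ and $\tau_{2,1}\approx0.352$. By Theorem \ref{range}, all admissible problems converge exactly when $s>s_*\approx0.385$. The sufficient conditions of \cite{AK} give $s\ge1/2$.
\end{exam}

\begin{exam}[Scalar models do not give $\E$]
Let $a_0=a_1=2$, $b_0=1$, $c_0=c_1=2$ and $\mu=(1+i\sqrt7)/2$. Then $h=1$, $r=2$, $J(\mu)=\{1/2\}$, $L=U=2$ and $M=1$.

For $b_1=4$ we have $\Phi(2,1)=2$, so $\mu\in\E$. Yet no elementary matrix has this eigenvalue. The quadratic would require $h=2$, and $P_{2,b,c}(\mu)=0$ forces $c=1$.

For $b_1=3$ we have $\Phi(2,1)=7/3>U$, so $\mu\notin\E$. Yet $\mu$ is a zero of $P_{2,2,1}$, and $2,2,1$ are possible Rayleigh quotients of $A$, $BB^T$ and $C^TC$. Thus $\E$ can be strictly larger than the union of the elementary spectra, and strictly smaller than the enclosure obtained from Rayleigh quotients, as in the block numerical range \cite{Tr}.
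\end{exam}

\begin{exam}[Formula \eqref{rho} does not extend to $s>1/2$]
Fix $k=2s-1>0$. For small $\varepsilon>0$, let
\[
a_0=a_1=16\varepsilon,\qquad b_0=b_1=c_0=\varepsilon/k,\qquad c_1=7\varepsilon/k .
\]
For $c=y\varepsilon/k$ with $1\le y\le7$, the cubic $P_{a_0,b_0,c}$ has the real zero $16\varepsilon y/(1+y)+O(\varepsilon^2)$. Its other two zeros are non-real, with
\[
h=\frac{16\varepsilon}{1+y}+O(\varepsilon^2),\qquad r=\frac{(1+y)\varepsilon}{k}+O(\varepsilon^2).
\]
By \eqref{gap}, the quantity $(1-|\theta|^2)/\varepsilon$ tends to $32y/(1+y)\ge16$ at the real zero, and to $16/(1+y)+1+y$ at the non-real zeros. For the first two polynomials in \eqref{six}, the limits are $32$ and $17$. The test set uses only $y=1$ and $y=7$, so the least limit on $\V$ is $10$. The admissible choice $y=3$ gives $8$. Hence $\rho(s)>\max_\V|\theta|$ for small $\varepsilon$.
\end{exam}

\section{Conclusion}\label{s7}

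For prescribed spectral bounds on the three scaled blocks, we have determined the exact eigenvalue set of the \textit{PESS} preconditioned matrix and the exact range of $s$ in which the iteration always converges. For convergent $s\le1/2$, one problem of order $15$ gives the worst-case convergence factor. For $s>1/2$, that factor is the maximum in Remark \ref{alls}, which we have not reduced to a finite formula. All sharpness statements refer to the admissible class, and an individual problem may behave better. The local variant \textit{LPESS} of \cite{AK} and residual bounds for \textit{GMRES} are not treated here.

\end{document}
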